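# Uniform strong consistency for monotone systems of estimating equations: sharp conditions on sensitivity and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust estimator should be consistent uniformly over all the distributions regarded as plausible. We study this property for roots of $p_n$ estimating equations in $p_n$ unknowns, based on $n$ i.i.d. observations. We assume that the score is monotone in the parameter, that it changes by at most $c_{in}$ in Euclidean norm when the $i$th observation is replaced, and that its expectation stays uniformly away from zero at each fixed distance from its root. We prove that all such estimators are uniformly strongly consistent if and only if $\sum_n e^{p_n}\mathrm P\{\sum_i c_{in}\xi_i\ge\gamma\}<\infty$ for every $\gamma>0$, where the $\xi_i$ are independent random signs. For $c_{in}=1/n$ this means $p_n=o(n)$. If the score is an average, or a U-statistic of fixed order, of monotone terms with uniformly bounded oscillation, the exact condition is instead $p_n=O(n)$. We also treat nuisance parameters and contamination neighborhoods.

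KEY WORDS: Uniform strong consistency, robustness, estimating equations, monotone operators, increasing dimension.

MSC: 62F12, 62F35.

## 1 Introduction

In robust statistics the law $F$ of the observations is known only to lie in a family $\mathcal F$. A consistency theorem is therefore most useful when a single sample size serves the whole family, that is, when

$$\lim_{n\to\infty}\sup_{F\in\mathcal F}\mathrm P_F\Big\{\sup_{k\ge n}|\hat\theta_k-\theta_k(F)|>\delta\Big\}=0\quad\text{for every }\delta>0. \tag{1}$$

Berrendero (2003) proved (1) for the root of one equation in one unknown. His score is monotone, its mean is uniformly separated from zero, and it has bounded differences $c_{in}$ with $\sum_n\exp(-\gamma/\sum_i c_{in}^2)<\infty$ for all $\gamma>0$. He asked for an extension to systems of equations. His argument traps the root between two points, which is possible only on the line.

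Several lines of work bear on this question. Zielinski (1998) characterized (1) for quantiles. Salibian-Barrera and Zamar (2004) and Omelka and Salibian-Barrera (2010) obtained uniform asymptotics for particular location and regression estimators. Ferger (2023) gave explicit maximal inequalities for scalar convex M-estimators. For a fixed distribution and a fixed dimension, it is classical that convexity or monotonicity can replace smoothness; see Ritov (1987) and Niemiro (1992). Gauss and Nagler (2024) treat estimating equations of increasing dimension under curvature conditions.

Without smoothness, the closest results on the role of the dimension concern averages of convex Lipschitz losses on a ball. The bound of Carmon, Livni and Yehudayoff (2023) makes the excess risk of all empirical minimizers vanish when $p_n=o(n)$. Feldman (2016) and Burla and Livni (2026), who impose no separation condition, show that empirical minimizers can fail when $p_n$ is proportional to $n$.

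In this paper we answer Berrendero's question for monotone systems of fixed or increasing dimension. The score need not be continuous, additive, or a gradient. In Section 2 we find the exact condition on $(p_n)$ and $(c_{in})$ under which monotonicity, bounded differences and separation imply (1). It is strictly weaker than Berrendero's even for $p_n=1$. In Section 3 we show that for averages of monotone terms with bounded oscillation, under the same separation, the exact condition is $p_n=O(n)$. Sections 4 and 5 deal with nuisance parameters and contamination neighborhoods, and Section 6 gathers some comments. All proofs are in the appendix.

## 2 An exact criterion for uniform strong consistency

Let $X_1,X_2,\dots$ be i.i.d. with law $F\in\mathcal F$ on a measurable space. For each $n$ we are given a score $h_n(t;x_1,\dots,x_n)\in\mathbb R^{p_n}$, defined for $t\in\mathbb R^{p_n}$ and measurable in the data. Write $h_n(t)=h_n(t;X_1,\dots,X_n)$ and $H_n(t,F)=\mathrm E_Fh_n(t)$. The norm $|\cdot|$ is Euclidean.

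A map $g:\mathbb R^p\to\mathbb R^p$ is *decreasing* if $\langle g(t)-g(s),t-s\rangle\le0$ for all $s,t$. Such a map may jump over zero, so we define roots in the manner of Minty (1962). Put $e(t,s)=(t-s)/|t-s|$ and define the residual

$$r(g,s)=\sup_{t\ne s}\langle g(t),e(t,s)\rangle_+ . \tag{2}$$

We call $s$ a *root* of $g$ if $r(g,s)=0$. For decreasing $g$ we have $r(g,s)\le|g(s)|$, with equality at continuity points. For $p=1$ the roots are the points at which $g$ changes sign in the weak sense.

Given a root $\theta_n=\theta_n(F)$ of $H_n(\cdot,F)$, let $S_\delta$ be the sphere of radius $\delta$ about it. The *margin* at distance $\delta$ is

$$\alpha_n(\delta,F)=\lim_{\kappa\downarrow0}\ \inf\big\{|a|:\ a\in\operatorname{conv}H_n(U,F),\ U\subset S_\delta,\ \operatorname{diam}U\le\kappa\big\}. \tag{3}$$

If $H_n$ is continuous, this is the minimum of $|H_n|$ on $S_\delta$. If $p_n=1$, it is always $\min\{H_n(\theta_n-\delta,F),-H_n(\theta_n+\delta,F)\}$. Our assumptions are the following.

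**A1. Monotonicity.** *The map $t\mapsto h_n(t;x_1,\dots,x_n)$ is decreasing for every sample.*

**A2. Bounded differences.** *For every $t$, replacing $x_i$ changes $h_n(t;x_1,\dots,x_n)$ by at most $c_{in}$ in norm. The constants do not depend on $t$.*

**A3. Separation.** *Each $H_n(\cdot,F)$ has a root $\theta_n(F)$, and $\liminf_n\inf_{F\in\mathcal F}\alpha_n(\delta,F)>0$ for every $\delta>0$.*

To cover all exact and approximate solutions at once, let

$$\Delta_n(\eta)=\sup\{|s-\theta_n(F)|:\ r(h_n,s)\le\eta\},\qquad\eta\ge0,$$

with $\Delta_n(\eta)=\infty$ if $h_n$ has no root. Probabilities are outer probabilities where necessary. We shall establish uniform complete convergence:

$$\sum_n\sup_{F\in\mathcal F}\mathrm P_F\{\Delta_n(\eta_n)>\delta\}<\infty\quad\text{for all }\delta>0\text{ and all }\eta_n\to0. \tag{4}$$

By the union bound, (4) implies (1) for every choice of roots $\hat\theta_n$.

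Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{-1,1\}$, and put $\pi_n(\gamma)=\mathrm P\{\sum_{i\le n}c_{in}\xi_i\ge\gamma\}$. Our main result concerns the condition

$$\sum_{n=1}^\infty e^{p_n}\,\pi_n(\gamma)<\infty\quad\text{for every }\gamma>0. \tag{5}$$

**Theorem 1.** *Let the dimensions $p_n\ge1$ and the constants $c_{in}\ge0$ be given.*

*(a) If (5) holds, then A1, A2 and A3 imply (4). More precisely, under A1 and A2, if $0<\alpha\le\alpha_n(\delta,F)$ and $\pi_n(\alpha/65)\le e^{-4}$, then*

$$\mathrm P_F\{\Delta_n(\alpha/4)>2\delta\}\le\big[e^{p_n}\pi_n(\alpha/65)\big]^4. \tag{6}$$

*(b) If (5) fails, there are a single distribution $F$ and continuous scores satisfying A1, A2 and A3, with a unique root $\hat\theta_n$ for every sample, such that $|\hat\theta_n-\theta_n(F)|$ fails to converge to zero almost surely.*

*(c) Assume (5), A1 and A2, and let $\theta_n(F)$ be roots of $H_n(\cdot,F)$. Then A3 is necessary for (4).*

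**Remark.** Hoeffding's inequality gives $\pi_n(\gamma)\le\exp(-\gamma^2/(2\sum_ic_{in}^2))$. Hence Berrendero's series condition implies (5) in every fixed dimension, and his Theorem 1 follows from the case $p_n=1$ of (a). We need neither boundedness of $\{\theta_n(F)\}$ nor that $H_n$ be free of $n$. The constants $c_{1n}=(\log(n+1))^{-1/2}$ and $c_{in}=1/n$ for $i\ge2$ satisfy (5) in fixed dimension, but violate his condition.

If $c_{in}=C/n$, Cramér's theorem gives $n^{-1}\log\pi_n(\gamma)\to-I(\gamma)$ for small $\gamma$, where $I(\gamma)>0$ and $I(0+)=0$. In this case (5) is equivalent to $p_n=o(n)$.

The proof of (a) replaces the two points $\theta\pm\delta$ by at most $34^{p_n}$ deterministic points of $S_\delta$, located by a topological argument. Their number does not depend on the size, regularity or margin of the score. This is why no logarithmic factor appears.

## 3 Scores that are averages

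M-estimators and generalized S-estimators have more structure than A2 records.

**A4.** *For a fixed $m\ge1$ and all $n\ge m$,*

$$h_n(t)=\binom nm^{-1}\sum_{|I|=m}\psi_n(t;X_I),\qquad X_I=(X_i)_{i\in I},$$

*where $I$ runs over the $m$-subsets of $\{1,\dots,n\}$. The kernel $\psi_n$ is measurable in the data and decreasing in $t$, and $|\psi_n(t;x)-\psi_n(t;x')|\le1$ for all $t,x,x'$.*

This implies A1, and A2 with $c_{in}=m/n$. Theorem 1 thus gives consistency when $p_n=o(n)$, and shows that bounded differences alone give no more. Averages nevertheless remain consistent with any fixed number of parameters per observation.

**Theorem 2.** *(a) If $\sup_np_n/n<\infty$, then A3 and A4 imply (4). In fact, for every $\delta>0$ there are $c,\eta>0$ such that $\sup_F\mathrm P_F\{\Delta_n(\eta)>2\delta\}\le e^{-cn}$ for all large $n$.*

*(b) If $\sup_np_n/n=\infty$, then for every $m$ there are a single distribution and continuous kernels satisfying A3 and A4 such that, for infinitely many $n$, the score has a root at distance one from $\theta_n$ with probability at least $1-1/e$.*

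Part (a) needs a positive margin at every distance, but it allows the margin to decay arbitrarily fast as $\delta\downarrow0$. The margin at a very small distance confines the remote roots to sets of small metric entropy, each determined by a few observations. The remaining observations then exclude these sets.

## 4 Nuisance parameters

Suppose now that the score $h_n(t,\sigma;x_1,\dots,x_n)$ also depends on a point $\sigma$ of a metric space $(\Sigma,d)$, such as a scale or a scatter matrix. We plug in an estimator $\hat\sigma_n$, possibly computed from the same data, such that

$$\sum_n\sup_{F\in\mathcal F}\mathrm P_F\{d(\hat\sigma_n,\sigma(F))>b\}<\infty\quad\text{for every }b>0. \tag{7}$$

The target $\theta_n(F)$ and the margin refer to $H_n(t,F)=\mathrm E_Fh_n(t,\sigma(F))$.

**A5.** *For every $a>0$ there is $b>0$ such that $|h_n(t,\sigma;x)-h_n(t,\sigma(F);x)|\le a$ for all $n$, $F$ and samples $x$, whenever $d(\sigma,\sigma(F))\le b$ and $|t-\theta_n(F)|\le1$.*

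**Theorem 3.** *Suppose that A1 and A2 hold for each $\sigma$, with constants free of $\sigma$. Assume also A3, A5, (5) and (7). Then (4) holds for the score $h_n(\cdot,\hat\sigma_n)$.*

## 5 Contamination neighborhoods

For $0<\epsilon<1$, let $\mathcal F_\epsilon$ consist of all laws $(1-\epsilon)F_0+\epsilon F_1$ with $F_1$ arbitrary. As in the scalar case (Berrendero, 2003, Lemma 1), separation can be checked at $F_0$ alone, provided that the functional does not break down.

**Lemma 1.** *Assume A4, and suppose that each $H_n(\cdot,F)$, $F\in\mathcal F_\epsilon$, has a root with $|\theta_n(F)|\le R$, where $R$ is fixed. Suppose that for each $\delta>0$ there is $c(\delta)>0$ such that, for all $n$,*

$$\langle H_n(t,F_0)-H_n(s,F_0),e(t,s)\rangle\le-c(\delta)\quad\text{if }|t-s|=\delta,\ |s|\le R+\delta. \tag{8}$$

*Then A3 holds on $\mathcal F_\epsilon$. Consequently (4) holds if $p_n=O(n)$.*

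By compactness, (8) is automatic when $H_n(\cdot,F_0)$ is continuous, strictly decreasing and free of $n$.

As an illustration, consider location in $\mathbb R^p$ for fixed $p\ge2$. Let $\psi_0:(0,\infty)\to(0,1]$ be continuous and nondecreasing, with limit one. Put $\Psi(y)=\psi_0(|y|)\,y/|y|$ and $\Psi(0)=0$, and take the kernel

$$\psi(t;x_1,\dots,x_m)=\tfrac12\,\Psi\Big(\frac{x_1+\dots+x_m}m-t\Big). \tag{9}$$

The case $m=1$ includes the spatial median and the multivariate Huber estimator. The case $m=2$ includes the spatial Hodges–Lehmann estimator.

**Theorem 4.** *If $F_0$ has a density and $(1-\epsilon)^m>1/2$, then the estimators defined by (9) satisfy (4) on $\mathcal F_\epsilon$.*

## 6 Further remarks

Theorems 1(b) and 2(b) are statements about classes of estimators. A particular estimator may be consistent in much higher dimension. Regularization also changes the problem: Areces, Duchi and Sommers (2026) show that suitably regularized roots of averages of monotone operators converge in arbitrary Hilbert spaces.

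Approximate roots are essential in Theorem 1(c). Multiplying $h_n$ by small positive constants can destroy A3 without moving any exact root.

The key inequality (12) below is deterministic and holds for an arbitrary map $g$. It can therefore be combined with other pointwise tail bounds, for instance under dependence or heavy tails. We do not know the exact conditions in those settings, nor for non-Euclidean norms.

## Appendix: proofs

We omit $n$ and $F$ from the notation when they are fixed. We use the following known results.

* *McDiarmid (1989).* A real function $f$ of independent variables with bounded differences $c_i$ satisfies $\mathrm P\{f-\mathrm Ef>x\}\le\exp(-2x^2/\sum c_i^2)$.
* *Minty (1962); see Rockafellar and Wets (1998, Chapter 12).* If $g:\mathbb R^p\to\mathbb R^p$ is decreasing, then $-g$ has a maximal monotone extension $A$, and $A+\lambda\,\mathrm{Id}$ is onto for every $\lambda>0$. Also, being defined everywhere, $g$ is locally bounded.
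* *Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18), in spherical form.* Let $dw$ be the uniform probability on the unit sphere of $\mathbb R^p$. If $y_1,\dots,y_N$ are at mutual distance at least $1/8$ and $\int\max_j\langle w,y_j\rangle\,dw\le\omega$, then $N\le\exp(C_0p\omega^2)$, where $C_0$ is an absolute constant.

We also use the elementary inequality

$$\Big|\frac y{|y|}-\frac{y'}{|y'|}\Big|\le\frac{|y-y'|}{\min(|y|,|y'|)}. \tag{10}$$

Write $\mu g=\int g\,d\mu$. A sequence $\mu_j$ of finitely supported probabilities *shrinks to $s$* if the supports lie in balls about $s$ with radii tending to zero. The next lemma collects standard facts. Part (i) is a form of the least slope formula (compare Simons, 1991).

**Lemma 2.** *Let $g$ be decreasing.*

*(i) If $\mu_j$ shrinks to $s$, then $r(g,s)\le\liminf_j|\mu_jg|$. For some such sequence, $|\mu_jg|\to r(g,s)$.*

*(ii) The map $g$ has a root within distance $R$ of a point $\theta$ if either $r(g,\theta)<\inf_{|s-\theta|\ge R}r(g,s)$, or $\langle g(t),t-\theta\rangle<0$ whenever $|t-\theta|\ge R/2$.*

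**Proof:** (i) Integrate $\langle g(t),t-u\rangle\le\langle g(u),t-u\rangle$ against $\mu_j(du)$. Local boundedness gives $\langle g(t),t-s\rangle\le|t-s|\liminf_j|\mu_jg|$.

Conversely, let $a$ be the point of least norm in the closed convex hull of $\{g(u):|u-s|\le1/j\}$. If $a\neq0$, the point $t=s+a/(j|a|)$ satisfies $\langle g(t),e(t,s)\rangle\ge|a|$. Thus $|a|\le r(g,s)$, and we choose $\mu_j$ supported in this ball with $|\mu_jg-a|\le1/j$.

(ii) Take $\theta=0$. By Minty's theorem, for each $\lambda>0$ there is $s_\lambda$ with

$$\langle g(t)-\lambda s_\lambda,\,t-s_\lambda\rangle\le0\quad\text{for all }t.$$

Hence $r(g,s_\lambda)\le\lambda|s_\lambda|$. The choice $t=s_\lambda/2$ gives $\langle g(s_\lambda/2),s_\lambda\rangle\ge\lambda|s_\lambda|^2$, and so $\lambda|s_\lambda|\le r(g,0)$. Under either hypothesis these inequalities force $|s_\lambda|<R$. Any cluster point of $s_\lambda$ as $\lambda\downarrow0$ is a root. □

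The following lemma supplies the test points.

**Lemma 3.** *Let $G$ be a bounded $\mathbb R^p$-valued map on $S=\{t\in\mathbb R^p:|t|=\delta\}$, with $\langle G(t),t\rangle\le0$ and with margin, in the sense of (3), at least $\alpha>0$. Put $\mathcal O=\{s:|s|\ge2\delta\}$ and $\Phi(s)=s/(\delta+|s|)$. There is a finite set $T\subset S$ with the following properties.*

*(i) For every $z\in\mathcal O$ there is $T_z\subset T$, with at most $p+1$ points, such that*

$$\max_{t\in T_z}\langle G(t),e(t,s)\rangle\ge\alpha/2\quad\text{for all }s\in\mathcal O\text{ with }|\Phi(s)-\Phi(z)|\le1/8.$$

*(ii) For every unit vector $w$ there is a probability $\nu_w$ on $T$, Borel in $w$, such that*

$$\Big\langle w,\frac s{|s|}\Big\rangle\le\frac{3\delta}{|s|}+\frac2\alpha\int\langle G(t),e(t,s)\rangle_+\,\nu_w(dt)\quad\text{for all }s\in\mathcal O.$$

**Proof:** Rescale so that $\delta=1$, and let $B=\sup_S|G|$. Choose $\kappa>0$ so small that $B\kappa\le\alpha/10$, and that all points of $\operatorname{conv}G(U)$ have norm at least $9\alpha/10$ when $\operatorname{diam}U\le2\kappa$.

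Cover $S$ by finitely many open balls of radius $\kappa$ centered in $S$, and let $T$ be the set of centers. A partition of unity gives probabilities $\nu^u$ on $T$, continuous in $u\in S$ and supported within distance $\kappa$ of $u$. The continuous map $\tilde G(u)=\nu^uG$ satisfies

$$|\tilde G(u)|\ge9\alpha/10,\qquad\langle\tilde G(u),u\rangle\le B\kappa\le\alpha/10.$$

So $\tilde G(u)$ is never a nonnegative multiple of $u$, and the segment from $\tilde G(u)$ to $-u$ avoids zero. As a map into $\mathbb R^p\setminus\{0\}$, $\tilde G$ is therefore homotopic to $u\mapsto-u$. Since a sphere is not contractible, $\tilde G$ is not homotopic to a constant.

It follows that if $V:S\to\mathbb R^p\setminus\{0\}$ is homotopic to a constant, then $\tilde G(u)$ is a positive multiple of $V(u)$ for some $u$. Otherwise the segments from $\tilde G(u)$ to $-V(u)$ would avoid zero.

(i) Take $V(u)=u-z$, which is homotopic to the constant $-z$. We obtain $u$ with $\tilde G(u)=|\tilde G(u)|\,e(u,z)$. For $s\in\mathcal O$, the vector

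$$\frac{u-s}{1+|s|}=(1-|\Phi(s)|)\,u-\Phi(s)$$

has norm at least $1/3$ and is a 2-Lipschitz function of $\Phi(s)$. If $|\Phi(s)-\Phi(z)|\le1/8$, then (10) gives $|e(u,s)-e(u,z)|\le3/4$. Hence $\langle e(u,s),e(u,z)\rangle\ge2/3$, and $\langle\tilde G(u),e(u,s)\rangle\ge3\alpha/5$.

By Carathéodory's theorem, $\tilde G(u)\in\operatorname{conv}G(T_z)$ for a set $T_z$ of at most $p+1$ points in the support of $\nu^u$. Some $t\in T_z$ then has $\langle G(t),e(u,s)\rangle\ge3\alpha/5$. By (10), replacing $e(u,s)$ by $e(t,s)$ costs at most $B\kappa\le\alpha/10$.

(ii) Take $V\equiv-w$. We obtain $u$ with $\tilde G(u)=-\lambda w$ and $\lambda\ge9\alpha/10$. Choose the lexicographically least such $u$, which is a Borel function of $w$, and put $\nu_w=\nu^u$. For $s\in\mathcal O$, (10) gives $|e(u,s)+s/|s||\le2/|s|$, and $|e(u,s)-e(t,s)|\le2\kappa/|s|$ on the support of $\nu_w$. Therefore

$$\Big\langle w,\frac s{|s|}\Big\rangle\le\frac2{|s|}+\frac{\langle\tilde G(u),e(u,s)\rangle}\lambda\le\frac2{|s|}+\frac{2B\kappa}{\lambda|s|}+\frac1\lambda\int\langle G(t),e(t,s)\rangle_+\,\nu_w(dt).$$

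This implies the claim. □

The next lemma compares bounded-difference functions with sums of random signs. Its blocking argument is that of Montgomery-Smith (1990).

**Lemma 4.** *Let $f$ be an $\mathbb R^p$-valued function of independent variables, with bounded differences $c_i$. Put $v=\sum c_i^2$ and $\pi(\gamma)=\mathrm P\{\sum c_i\xi_i\ge\gamma\}$.*

*(i) $\mathrm E|f-\mathrm Ef|\le\sqrt v$, and $\mathrm P\{|f-\mathrm Ef|>\sqrt v+x\}\le e^{-2x^2/v}$ for $x>0$.*

*(ii) If $\gamma>0$ and $\pi(\gamma)\le e^{-4}$, then $\mathrm P\{|f-\mathrm Ef|>13\gamma\}\le\pi(\gamma)^4$.*

**Proof:** (i) The martingale differences of $f$ are orthogonal and have norms at most $c_i$, so $\mathrm E|f-\mathrm Ef|^2\le v$. Now apply McDiarmid's inequality to $|f-\mathrm Ef|$.

(ii) Order the variables so that $c_1\ge c_2\ge\cdots$, padding with zeros. Let $k\ge1$ be an integer with $\pi(\gamma)\le e^{-4k}$. Then $c_1+\dots+c_k<\gamma$, since otherwise $\pi(\gamma)\ge2^{-k-1}$. In particular $c_i<\gamma/k$ for $i>k$.

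We claim that $\sum_{i>k}c_i^2<5\gamma^2/k$. If not, we can greedily form $k$ disjoint blocks of indices, each with sum of squares between $4\gamma^2/k^2$ and $5\gamma^2/k^2$. The signed sum $W$ over a block is symmetric and satisfies $\mathrm EW^4\le3(\mathrm EW^2)^2$. The Paley–Zygmund inequality gives $\mathrm P\{W\ge\gamma/k\}\ge3/32$. Hence $\pi(\gamma)\ge\frac12(3/32)^k>e^{-4k}$, a contradiction.

Let $f'$ be obtained from $f$ by integrating out the first $k$ variables. Then $|f-f'|\le\gamma$. Part (i), applied to $f'$ with $x=9\gamma$, yields $\mathrm P\{|f-\mathrm Ef|>13\gamma\}\le e^{-32k}$. If $\pi(\gamma)=0$, let $k\to\infty$. Otherwise take the largest admissible $k$, for which $\pi(\gamma)>e^{-4(k+1)}\ge e^{-8k}$. □

We record a consequence. Under A1 and A2, if a deterministic sequence $\mu_j$ shrinks to $s$, Lemma 2(i) gives

$$r(h,s)\le\limsup_j|\mu_jH|+Y,\qquad Y=\liminf_j|\mu_jh-\mu_jH|. \tag{11}$$

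Each $\mu_jh$ has bounded differences $c_{in}$. By Fatou's lemma, $Y$ obeys both tail bounds of Lemma 4. Since $H$ is decreasing with root $\theta$, at $s=\theta$ we can arrange that $\mu_jH\to0$. Thus $r(h,\theta)$ also obeys both tail bounds.

**Proof of Theorem 1(a):** Translate so that $\theta=0$, and apply Lemma 3 to $H$. By comparison of volumes, a maximal $1/8$-separated subset of $\Phi(\mathcal O)$ has at most $17^p$ points. Let $T_0$ be the union of the corresponding sets $T_z$. It has at most $(p+1)17^p\le34^p$ points, and for every map $g$,

$$\inf_{|s|\ge2\delta}r(g,s)\ge\frac\alpha2-\max_{t\in T_0}|g(t)-H(t)|. \tag{12}$$

By Lemma 4(ii), the inequalities

$$\max_{t\in T_0}|h(t)-H(t)|\le\alpha/5,\qquad r(h,0)\le\alpha/5 \tag{13}$$

hold outside an event of probability at most $(34^p+1)\pi(\alpha/65)^4\le[e^p\pi(\alpha/65)]^4$. When they hold, (12) gives $r(h,s)\ge3\alpha/10$ for all $|s|\ge2\delta$. Lemma 2(ii) then supplies a root, and $\Delta(\alpha/4)\le2\delta$. This proves (6).

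Under A3, for each $\delta$ one value of $\alpha$ serves all $F$ and all large $n$. Eventually $\eta_n\le\alpha/4$ and, by (5), $\pi_n(\alpha/65)\le e^{-4}$. The bounds (6) are summable by (5), and (4) follows. □

**Proof of Theorem 1(c):** Suppose that $a_n=\alpha_n(\delta,F_n)\to0$ along a subsequence, for some $\delta>0$ and $F_n\in\mathcal F$. For each such $n$, definition (3) and compactness give a point $s\in S_\delta$ and a sequence $\mu_j$ shrinking to $s$ with $\limsup_j|\mu_jH_n(\cdot,F_n)|\le a_n$.

By (5) there are $\gamma_n\to0$ with $\pi_n(\gamma_n)\le e^{-4}$ for large $n$. Put $\eta_n=a_n+13\gamma_n$ on the subsequence and $\eta_n=0$ elsewhere. By (11), $\mathrm P_{F_n}\{\Delta_n(\eta_n)\ge\delta\}\ge1-e^{-16}$ for infinitely many $n$. Hence (4) fails. □

The counterexamples use many nearly orthogonal directions, one of which the sample leaves unpenalized. This idea is due to Feldman (2016). Here we must in addition keep a margin at every distance and control the bounded differences of the gradient.

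Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one for $|t|\le2$ and to zero for $|t|\ge5/2$, with the same profile in every dimension. Given unit vectors $u_1,\dots,u_N$, a number $\tau\in(0,1/2]$ and weights $a\in[0,1]^N$, define

$$Q_{\tau,a}(t)=(1+\tau)|t|^2-\sum_ja_j(\langle t,u_j\rangle-\tau)_+^2,\qquad\phi_{\tau,a}(t)=\chi(t)\,(Q_{\tau,a}(t)-3\tau)_+^2.$$

The function $\phi_{\tau,a}$ is nonnegative and $C^1$, and it vanishes at $0$. It also vanishes at $u_j$ if $a_j=1$, because $1+\tau-(1-\tau)^2\le3\tau$.

Call a pair of distinct indices *$\tau$-bad* if $|\langle u_j,u_k\rangle|>\tau^3/18$. Call a set of indices *$\tau$-good* if it contains no such pair.

**Lemma 5.** *There is an absolute constant $M$ such that the following holds whenever $a$ and $a'$ are supported on a $\tau$-good set $A$.*

*(i) For $|t|\le3$, at most $18/\tau^2$ indices $j\in A$ have $\langle t,u_j\rangle>\tau$, and $Q_{\tau,a}(t)\ge0$.*

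*(ii) Everywhere, $|\nabla\phi_{\tau,a}|\le M$ and $|\nabla\phi_{\tau,a}-\nabla\phi_{\tau,a'}|\le M\|a-a'\|_\infty$.*

*(iii) The function $\phi_{\tau,a}(t)+M(|t|-1)_+^2$ is convex on $\mathbb R^p$.*

**Proof:** Let $|t|\le3$, let $J$ be the set of indices in (i), and let $k=|J|$. Then

$$k^2\tau^2\le9\Big|\sum_{j\in J}u_j\Big|^2\le9k+k^2\tau^3/2,$$

so $k\le18/\tau^2$. The absolute row sums of the Gram matrix of $(u_j)_{j\in J}$ are therefore at most $1+\tau$. Thus $\sum_{j\in J}u_ju_j^\top\preceq(1+\tau)\mathrm{Id}$, and (i) follows.

On the ball $|t|\le3$, the function $Q_{\tau,a}$ is $C^1$ and piecewise quadratic, with Hessians between $0$ and $3\,\mathrm{Id}$. So it is convex there, with $Q_{\tau,a}\le14$ and $|\nabla Q_{\tau,a}|\le9$. The same matrix bound gives, on this ball,

$$|Q_{\tau,a}-Q_{\tau,a'}|\le14\|a-a'\|_\infty,\qquad|\nabla Q_{\tau,a}-\nabla Q_{\tau,a'}|\le9\|a-a'\|_\infty.$$

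Now $\nabla\phi=(Q-3\tau)_+^2\nabla\chi+2\chi\,(Q-3\tau)_+\nabla Q$, and the first two derivatives of $\chi$ have operator norms bounded independently of $p$. This gives (ii) for a large absolute $M$. It also shows that $\nabla\phi$ is $M$-Lipschitz in $t$.

On $|t|\le2$ both summands in (iii) are convex. On $|t|\ge2$ the Hessian of $(|t|-1)^2$ is at least $\mathrm{Id}$. Hence the derivative of the sum along any line is nondecreasing. □

**Proof of Theorem 1(b):** Let $F$ be uniform on $[0,1]$. The binary digits of each $X_i$ provide infinitely many independent signs. Fix $\gamma$ for which the series (5) diverges, and let $\mathcal N=\{n:\pi_n(\gamma)\ge e^{-2p_n}\}$.

*Case 1: $p_n$ is bounded on $\mathcal N$.* Then $e^{p_n}\pi_n(\gamma)\le C\pi_n(\gamma)^{1/2}$ for all $n$ and some $C$, so $\sum_n\pi_n(\gamma)^{1/2}=\infty$. Lemma 4(ii), applied to $\frac12\sum_ic_{in}\xi_i$, gives $\pi_n(\gamma)\le\pi_n(\gamma/27)^4$ whenever $\pi_n(\gamma/27)\le e^{-4}$. It follows that $\sum_n\pi_n(\gamma/27)=\infty$.

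Let $\xi_{in}$ be the $n$th sign of $X_i$, and put

$$h_n(t)=\Big(\tfrac12\sum_{i\le n}c_{in}\xi_{in},\,0,\dots,0\Big)-t.$$

Then $H_n(t)=-t$, and A1–A3 hold. The roots are independent across $n$. By the second Borel–Cantelli lemma, almost surely $|\hat\theta_n|\ge\gamma/54$ infinitely often.

*Case 2: $p_n\to\infty$ along a subsequence of $\mathcal N$.* Put $h_n(t)=-t$ off the subsequence, and fix $n$ in it.

*Step 1: a level.* Let $\lambda=4p/\gamma$. Choose $y$ to maximize the upper semicontinuous function $e^{\lambda y}\pi(y)$ on $(-\infty,\gamma]$, and put $q=\pi(y)$. Comparison with the value at $\gamma$ gives $e^{\lambda y}q\ge e^{2p}$. Hence

$$y\ge\gamma/2,\qquad\pi(y-x)\le e^{\lambda x}q\quad\text{for }x\ge0. \tag{14}$$

Let $N=\lceil1/q\rceil\le2/q$, and define $D_j=y-\sum_ic_i\xi_{ij}$ for $j\le N$. These variables are independent. Replacing $X_i$ changes $D=(D_j)$ by at most $2c_i$ in the supremum norm.

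*Step 2: directions.* For $l\ge1$, put $\tau_l=2^{-l}$, $\kappa_l=\tau_l^3/18$ and $d_l=\gamma\kappa_l^2/64$. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, the expected number of $\tau_l$-bad pairs is at most $N^2e^{-p\kappa_l^2/2}$. By Markov's inequality and a union bound, we can fix the $u_j$ so that

$$\#\{\tau_l\text{-bad pairs}\}\le2^{l+1}N^2e^{-p\kappa_l^2/2}\quad\text{for all }l. \tag{15}$$

*Step 3: the score.* Write $[x]=\min(1,x_+)$ and define

$$a_{lj}=\Big[1-\frac{D_j}{d_l}\Big],\qquad b_l=\Big[\min_{\{j,k\}\ \tau_l\text{-bad}}\frac{\max(D_j,D_k)}{d_l}-1\Big],$$

with $b_l=1$ if there is no bad pair. If $b_l>0$, then $\{j:D_j\le d_l\}$ is $\tau_l$-good. If $\{j:D_j\le2d_l\}$ is $\tau_l$-good, then $b_l=1$.

Let $U=u_j$ for the first $j$ with $D_j\le0$, and $U=0$ if there is none. Choose $\beta\in(0,1/n]$ with $\beta\le c_i/\gamma$ for every nonzero $c_i$. With $w_l=2^{-l}d_l/\gamma$ and $a_l=(a_{lj})_j$, set

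$$L(t)=\sum_{l\ge1}w_lb_l\,\phi_{\tau_l,a_l}(t)+M(|t|-1)_+^2+\beta|t-U|^2,\qquad h=-\frac{\gamma}{4M+4}\nabla L.$$

Since $\sum_lw_l\le1$, Lemma 5 shows that $L$ is $C^1$ and strongly convex. Thus A1 holds. Moreover $L\ge0$ and $L(U)=0$, so $U$ is the unique root of $h$. It satisfies

$$\mathrm P\{|U|=1\}=1-(1-q)^N\ge1-1/e. \tag{16}$$

*Step 4: A2.* For fixed $t$, regard $b_l\nabla\phi_{\tau_l,a_l}(t)$ as a function of $D\in\mathbb R^N$. It is continuous, and it vanishes off the open set $\{b_l>0\}$. Near a point $D^0$ of this set, the vectors $a_l$ are all supported on the good set $\{j:D^0_j\le d_l\}$. Both $a_l$ and $b_l$ are $1/d_l$-Lipschitz for the supremum norm.

By Lemma 5(ii), the function is therefore locally $2M/d_l$-Lipschitz on $\{b_l>0\}$. It is then globally Lipschitz with the same constant, as one sees by following a segment from each endpoint until it first leaves that set.

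If $c_i=0$, the observation $X_i$ plays no role. Otherwise, replacing it changes $\nabla L(t)$ by at most

$$\sum_lw_l\frac{2M}{d_l}\,2c_i+4\beta\le\frac{(4M+4)c_i}\gamma.$$

This is A2.

*Step 5: A3.* Fix $\rho\in(0,1)$, and then $l$ with $3\tau_l\le\rho^2/2$. The set $A=\{j:D_j\le2d_l\}$ contains each index independently with probability $q'=\pi(y-2d_l)$. By (14), $q'\le e^{2\lambda d_l}q$. Also $q'\le1/2$, because $y-2d_l>0$. Since $4\lambda d_l=p\kappa_l^2/4$, (15) gives

$$\mathrm P\{A\text{ is not }\tau_l\text{-good}\}\le2^{l+3}e^{-p\kappa_l^2/4}\le1/4$$

for all large $n$ in the subsequence.

Let $|t|=\rho$, $J=\{j\le N:\langle t,u_j\rangle>\tau_l\}$ and $K=18/\tau_l^2$. By Lemma 5(i), the binomial variable $|A\cap J|$ is at most $K$ with probability at least $3/4$. Its mean $q'|J|$ is therefore below $2K$, since otherwise Chebyshev's inequality would bound that probability by $2/K<3/4$. Hence

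$$\mathrm P\{A\cap J=\emptyset\}=(1-q')^{|J|}\ge e^{-4K}.$$

Independently of this event, $A\setminus J$ is good with probability at least $3/4$. When both events occur, $b_l=1$ and $Q_{\tau_l,a_l}(t)\ge\rho^2$, so $\phi_{\tau_l,a_l}(t)\ge\rho^4/4$.

The function $\bar L=\mathrm EL$ is a finite average of strongly convex $C^1$ functions. We have shown that

$$\bar L(t)\ge c(\rho):=\tfrac3{16}\,w_l\,\rho^4e^{-4K}\quad\text{for }|t|=\rho,$$

where $c(\rho)>0$ does not depend on $n$. On the other hand, $\bar L(0)\le\beta\le1/n$. Convexity along rays gives $|\nabla\bar L(t)|\ge c(\rho)/(2\rho)$ for all $|t|\ge\rho$ and all large $n$.

Since $\rho$ is arbitrary and $H=-\gamma\nabla\bar L/(4M+4)$, the minimizer $\theta_n$ of $\bar L$ satisfies $|\theta_n|\to0$, and A3 holds. By (16), $|\hat\theta_n-\theta_n|$ does not tend to zero even in probability. □

**Proof of Theorem 2(a):** The argument combines Lemma 3 with Maurey's sampling method (Pisier, 1981) and a union bound of the kind used in sample compression (Littlestone and Warmuth, 1986).

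Let $p_n\le Kn$ and fix $\delta>0$. We choose constants in the following order, none of them depending on $n$ or $F$.

* Let $\alpha>0$ be an eventual uniform lower bound for the margin at distance $\delta$.
* Choose $\omega\in(0,1)$ with $C_0K\omega^2\le\alpha^2/(64m^2)$, and put $\rho=\omega\delta/3$.
* Let $\alpha'>0$ be an eventual uniform lower bound for the margin at distance $\rho$.
* Choose an integer $k$ such that $\eta=k^{-1/2}$ satisfies $\eta<\alpha/8$ and $\eta\le\omega\alpha'/24$.

Fix $F$ and a large $n$, and translate so that $\theta=0$. Let $T$ and $\Phi$ be given by Lemma 3 for $H$ at radius $\delta$. Let $T'$ and $\nu_w$ be given by the same lemma at radius $\rho$. Define the seminorm $\|g\|=\iint|g(t)|\,\nu_w(dt)\,dw$.

For a list $\mathbf I=(I_1,\dots,I_k)$ of $m$-subsets of $\{1,\dots,n\}$, put $h_{\mathbf I}=k^{-1}\sum_l\psi(\cdot\,;X_{I_l})$ and

$$Z_{\mathbf I}=\Big\{s:\ |s|\ge2\delta,\ \ \max_{t\in T'}\langle h_{\mathbf I}(t),e(t,s)\rangle_++\|h_{\mathbf I}-H\|<6\eta\Big\}.$$

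There are at most $n^{mk}$ lists, and each $Z_{\mathbf I}$ depends on at most $mk$ observations.

*Step 1: these sets cover the remote approximate roots.* Fix a sample with $\|h-H\|\le\eta$, and a point $s$ with $|s|\ge2\delta$ and $r(h,s)\le2\eta$. By Lemma 2(i), choose $\mu_j$ shrinking to $s$ with $|\mu_jh|\to r(h,s)$. By local boundedness we may pass to a subsequence along which $\mu_j\psi(\cdot\,;X_I)$ converges, say to $b_I$, for every $I$.

The vectors $b_I$ form a set of diameter at most one, and their average has norm at most $2\eta$. Each $h_{\mathbf I}$ is decreasing, so Lemma 2(i) gives $r(h_{\mathbf I},s)\le|k^{-1}\sum_lb_{I_l}|$.

Now draw $I_1,\dots,I_k$ independently and uniformly, keeping the sample fixed. An average of $k$ i.i.d. vectors from a set of diameter at most one is at expected distance at most $\eta$ from its mean. Therefore

$$\mathrm E_{\mathbf I}\,r(h_{\mathbf I},s)\le3\eta,\qquad\mathrm E_{\mathbf I}\|h_{\mathbf I}-H\|\le2\eta.$$

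Thus $s\in Z_{\mathbf I}$ for some $\mathbf I$.

*Step 2: each set needs few test points.* Suppose that $Z_{\mathbf I}$ is nonempty. For $s\in Z_{\mathbf I}$, Lemma 3(ii) at radius $\rho$ gives

$$\Big\langle w,\frac s{|s|}\Big\rangle\le\frac\omega2+\frac2{\alpha'}\Big(6\eta-\|h_{\mathbf I}-H\|+\int|h_{\mathbf I}-H|\,d\nu_w\Big).$$

The right side is nonnegative, so it also bounds $\langle w,\Phi(s)\rangle$. It is free of $s$, and its integral over $w$ is $\omega/2+12\eta/\alpha'\le\omega$. By Sudakov's inequality, a maximal $1/8$-separated subset of $\Phi(Z_{\mathbf I})$ has at most $\exp(C_0p\omega^2)$ points. Lemma 3(i) now gives a set $T_{\mathbf I}\subset T$ with

$$|T_{\mathbf I}|\le(Kn+1)\,e^{n\alpha^2/(64m^2)},\qquad\max_{t\in T_{\mathbf I}}\langle H(t),e(t,s)\rangle\ge\frac\alpha2\quad\text{for all }s\in Z_{\mathbf I}.$$

*Step 3: the other observations exclude each set.* Let $E_{\mathbf I}$ be the event that some $s\in Z_{\mathbf I}$ has $\max_{t\in T}\langle h(t),e(t,s)\rangle<\alpha/4$. It is measurable, since the inequalities involving the data are strict and $s$ may be restricted to a countable dense subset of $\{|s|\ge2\delta\}$.

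Condition on the observations occurring in $\mathbf I$. This fixes $Z_{\mathbf I}$, and we fix a corresponding $T_{\mathbf I}$. On $E_{\mathbf I}$, some $t\in T_{\mathbf I}$ has $|h(t)-H(t)|>\alpha/4$. The conditional mean of $h(t)$ is within $m^2k/n$ of $H(t)$. Once $m^2k/n+m/\sqrt n\le\alpha/8$, Lemma 4(i) bounds the conditional probability of such a deviation at a given $t$ by $e^{-n\alpha^2/(32m^2)}$. Hence

$$\mathrm P_F\Big(\bigcup_{\mathbf I}E_{\mathbf I}\Big)\le n^{mk}(Kn+1)\,e^{-n\alpha^2/(64m^2)}.$$

*Step 4: conclusion.* The variable $\|h-H\|$ has mean at most $m/\sqrt n$ and bounded differences $m/n$. For large $n$, it exceeds $\eta$ with probability at most $e^{-n\eta^2/(2m^2)}$. By (11), the same is true of $r(h,0)$.

Outside these two events and the events $E_{\mathbf I}$, every $s$ with $|s|\ge2\delta$ has $r(h,s)>2\eta$. Indeed, otherwise Step 1 would place $s$ in some $Z_{\mathbf I}$, and $E_{\mathbf I}$ would occur because $2\eta<\alpha/4$. Since $r(h,0)\le\eta$, Lemma 2(ii) supplies a root, and $\Delta(\eta)\le2\delta$. All the exceptional probabilities decay exponentially, uniformly in $F$. □

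**Proof of Theorem 2(b):** It suffices to treat $m=1$, because averaging the kernel over $m$ arguments leaves the score unchanged. Let $F$ be uniform on $[0,1]$. Take a subsequence along which $p/n\to\infty$, and use the kernel $-t$ off it.

On the subsequence put $N=2^n$, $\kappa=2\sqrt{n/p}$ and $\tau=(18\kappa)^{1/3}$. Then $\tau\to0$, and we may assume $\tau\le1/2$. Since $N^2e^{-p\kappa^2/2}=4^ne^{-2n}<1$, the random choice used for (15) yields unit vectors $u_1,\dots,u_N$ with no $\tau$-bad pair. Let $a(x)$ consist of the first $N$ binary digits of $x$, and set

$$L(t;x)=\phi_{\tau,a(x)}(t)+M(|t|-1)_+^2,\qquad\psi(t;x)=-\frac{\nabla L(t;x)}{2M}.$$

Lemma 5 gives A4.

The mean loss is nonnegative and vanishes at $0$, so we take $\theta_n=0$. Let $|t|=\rho\le1$. Since $Q_{\tau,a}$ is affine in $a$, Lemma 5(i) gives

$$\mathrm EQ_{\tau,a(X_1)}(t)=\tfrac12\big(Q_{\tau,\mathbf 0}(t)+Q_{\tau,\mathbf 1}(t)\big)\ge\rho^2/2.$$

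By Jensen's inequality, $\mathrm EL(t;X_1)\ge(\rho^2/2-3\tau)_+^2$, which tends to $\rho^4/4$. Convexity along rays gives A3.

Finally, with probability $1-(1-2^{-n})^N\ge1-1/e$, some $j$ has $a_j(X_i)=1$ for all $i\le n$. Then $u_j$ minimizes every $L(\cdot\,;X_i)$, and so it is a root of $h_n$. □

**Proof of Theorem 3:** It is enough to consider $\delta\le1$. Apply the proof of Theorem 1(a) to $h=h_n(\cdot,\sigma(F))$, with $\theta=0$, and put $g=h_n(\cdot,\hat\sigma_n)$. Let $b$ correspond to $a=\alpha/25$ in A5.

Suppose that (13) holds and that $d(\hat\sigma_n,\sigma(F))\le b$. Then $|g-h|\le\alpha/25$ on the unit ball. By Lemma 2(i) and (12),

$$r(g,0)\le\frac\alpha5+\frac\alpha{25}<\frac\alpha4<\frac{3\alpha}{10}-\frac\alpha{25}\le\inf_{|s|\ge2\delta}r(g,s).$$

So $g$ has a root, and $\Delta(\alpha/4)\le2\delta$ for the score $g$. The suprema over $F$ of the exceptional probabilities are summable by (5) and (7). □

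**Proof of Lemma 1:** For $F\in\mathcal F_\epsilon$, the measure $F^{\otimes m}-(1-\epsilon)^mF_0^{\otimes m}$ is nonnegative. Hence $H(\cdot,F)-(1-\epsilon)^mH(\cdot,F_0)$ is decreasing.

For a unit vector $u$, let $s=\theta+\delta u$ and $t=\theta+2\delta u$. Since $\theta$ is a root, $\langle H(s,F),u\rangle\le0$. Therefore, by (8),

$$\langle H(t,F),u\rangle\le\langle H(t,F)-H(s,F),u\rangle\le-(1-\epsilon)^mc(\delta).$$

As $H(\cdot,F)$ is bounded on $S_{2\delta}$, this bound passes to the convex hulls in (3), with an error that vanishes as $\kappa\downarrow0$. Thus $\alpha_n(2\delta,F)\ge(1-\epsilon)^mc(\delta)$. The last assertion follows from Theorem 2(a). □

**Proof of Theorem 4:** For nonzero $y,y'$ at angle $\vartheta$, the product $\langle\Psi(y)-\Psi(y'),y-y'\rangle$ equals

$$\big(\psi_0(|y|)-\psi_0(|y'|)\big)(|y|-|y'|)+\big(\psi_0(|y|)|y'|+\psi_0(|y'|)|y|\big)(1-\cos\vartheta).$$

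This is nonnegative, and it is positive unless $y$ and $y'$ are collinear. The product is also nonnegative when one vector is zero. Since $|\Psi|\le1$, A4 holds.

Under $F_0$ the mean of $m$ observations has a density, so it almost surely avoids any given line. Hence $H(\cdot,F_0)$ is strictly decreasing. It is continuous by dominated convergence, and (8) follows.

Dominated convergence also gives $\langle H(t,F_0),t/|t|\rangle\to-1/2$ as $|t|\to\infty$. Consequently

$$\limsup_{|t|\to\infty}\ \sup_{F\in\mathcal F_\epsilon}\Big\langle H(t,F),\frac t{|t|}\Big\rangle\le\frac12-(1-\epsilon)^m<0.$$

By Lemma 2(ii), all the maps $H(\cdot,F)$ have roots in a common ball. Lemma 1 completes the proof. □
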